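\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,noend]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}

\title{Minimax Regret for Cascading Bandits without Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cascading bandits assume that all users share the same attraction probabilities, so that different items attract independently. When users differ, existing polynomial regret bounds compete with only a $1-1/\ee$ fraction of the best list. We allow arbitrary, even adversarial, users whose attraction probabilities are at most $p$, and we compete with the full value of the best list of $K$ out of $L$ items over $n$ rounds. If the learner also shows $K$ items, the minimax regret is $\tilde\Theta(\sqrt{nL}+pn)$ at polynomial horizons. If it shows $j$ more items, where $j$ is at least a constant multiple of $pK$, the minimax regret falls to $\tilde\Theta(\min\{\sqrt{nL},LK/j\})$. For small click-through rates, one additional slot therefore changes the dependence on $n$ from linear to polylogarithmic. We also locate the average list length at which the rate $\tilde O(\sqrt{nL})$ of the independent model becomes attainable. For $p\le 1/2$, it is within one slot of $(K/p)\log(1/(1-p))$. One efficient algorithm attains all of these upper bounds, and a variant handles linear attraction probabilities.
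\end{abstract}

\section{Introduction}

In the cascade model \citep{craswell}, a user reads a ranked list from the top and stops at the first item that attracts them. Cascading bandits \citep{kveton,combes} turn this into a learning problem. For $n$ rounds, the learner displays $K$ out of $L$ items, sees which one was clicked (if any), and tries to collect as many clicks as the best fixed list. \citet{vial} proved that the minimax regret is $\tilde\Theta(\sqrt{nL})$. They also found that the hard instances have attraction probabilities of order $1/K$, and argued that such small click-through rates are typical in applications.

This theory gives every user the same vector of attraction probabilities. Real users have different tastes, which correlates the attractions of different items. The best list is then a diverse one and need not consist of the most popular items. Even the MovieLens experiment of \citet{vial}, which draws a new user in each round, lies outside the model of their theorems.

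Much less is known once users differ. Finding the best list contains maximum coverage, which is NP-hard to approximate beyond $1-1/\ee$ \citep{feige}. Beginning with \citet{radlinski}, regret has therefore been measured against a $1-1/\ee$ fraction of the optimum, which concedes over a third of the clicks. The alternative is to treat each list as an arm, at a cost exponential in $K$ (see Table \ref{tab}). This leaves a basic question: \emph{at realistic click-through rates, how much does it cost to give up independence?}

We answer this question in two units, regret and list length. Our only assumption on the users is a known upper bound $p<1$ on their attraction probabilities. They may otherwise change arbitrarily between rounds, and the learner observes nothing about them except the click.

\begin{table}[t]
\centering
\caption{Regret against a fraction of the best $K$-item list. Here $\kappa=\log(1/(1-p))/p=1+p/2+O(p^2)$. Corollary \ref{corMinimax} gives the parameter ranges for the last three rows.}\label{tab}
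\small
\begin{tabular}{lcccc}
\toprule
{\bf Paper} & {\bf Users} & {\bf Items shown} & {\bf Fraction} & {\bf Regret}\\
\midrule
\citet{vial} & identical & $K$ & $1$ & $\tilde\Theta(\sqrt{nL})$\\
\citet{radlinski} & arbitrary & $K$ & $1-1/\ee$ & $\tilde O(K\sqrt{nL})$\\
\citet{pasteris} & arbitrary & $K$ & $1-1/\ee$ & $\tilde O(\sqrt{nLK})$\\
\citet{auer}, lists as arms & arbitrary & $K$ & $1$ & $\sqrt n\,L^{O(K)}$\\
\midrule
This paper & attractions $\le p$ & $K$ & $1$ & $\tilde\Theta(\sqrt{nL}+pn)$\\
This paper & attractions $\le p$ & $\kappa K$ on average & $1$ & $\tilde O(\sqrt{nL})$\\
This paper & attractions $\le p$ & $K+j$, $j\gtrsim pK$ & $1$ & $\t\!\tilde\Theta(\min\{\sqrt{nL},LK/j\})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main contributions}

{\bf Tabular case.} We first show that a learner with $K$ slots has regret $\Omega(pn)$ at polynomial horizons, even with unlimited computation and i.i.d.\ users (Theorem \ref{thmSame}). Two further lower bounds cover learners that show longer lists (Theorems \ref{thmThreshold} and \ref{thmNoise}). We then introduce \texttt{CascadeGrad}, an efficient algorithm for adversarial users (Theorem \ref{thmUpper}). Together, these results establish three facts (Corollary \ref{corMinimax}):
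\begin{enumerate}
\item With $K$ slots, the minimax regret is $\tilde\Theta(\sqrt{nL}+pn)$ at polynomial horizons.
\item With $K+j$ slots and $j\gtrsim pK$, it is $\tilde\Theta(\min\{\sqrt{nL},LK/j\})$ for every $n\ge L$.
\item The rate $\tilde O(\sqrt{nL})$ is attainable with $\kappa K$ slots on average, and it is unattainable with fewer than $\kappa K-\log(1/(1-p))$.
\end{enumerate}

{\bf Discussion.} The hard instances of \citet{vial} satisfy our assumption with $p=1/(2K)$. For this $p$, their rate survives adversarial users until $n$ is about $LK^2$, after which a linear term dominates. A single additional slot removes the linear term and bounds the regret by $\tilde O(LK)$. The $1-1/\ee$ loss is thus caused by users who are nearly certain to click certain items. With no additional slots, \texttt{CascadeGrad} earns a $1-p$ fraction of the optimum, up to an additive $\tilde O(\sqrt{nL})$.

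{\bf Linear case.} Suppose each user's attraction probabilities are linear in $d$ known item features, with an unobserved parameter that changes from user to user. For $p\le1/(K+1)$, two additional slots give regret $O(\sqrt{ndK\log L})$ (Theorem \ref{thmLinear}). Up to logarithms, this is no larger than the bound $\tilde O(\sqrt{nd(d+K)})$ of \citet{vial} for identical users.

\subsection{Why does one slot make such a difference?}\label{secWhy}

Suppose each user \emph{likes} some items, and each liked item attracts them with probability $p$. Hide $K$ items of which every user likes exactly one, and let every other item be liked independently with probability $1/K$. The hidden list goes unclicked with probability $1-p$. A list of $K'$ other items goes unclicked with probability $(1-p/K)^{K'}$. Each item looks the same on its own, so the learner can find the hidden list only by searching through pairs. Until then, it needs $K'\approx\kappa K$ slots to keep up.

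This example turns out to be the worst case. Given weights $y\in[0,1]^L$ that sum to $K$, show each item $e$ independently with probability $(1-(1-p)^{y(e)})/p$. This uses at most $\kappa K$ slots on average. A user who likes the set $S$ leaves without a click with probability $(1-p)^{\sum_{e\in S}y(e)}$. This expression is convex in $y$, and it is exact when $y$ is the indicator of a list. A slightly longer list thus makes the problem convex for all users at once.

The remaining difficulty is statistical. The derivative in $y(e)$ is proportional to the probability that $e$ is clicked \emph{when it is last}. Clicks at earlier positions come from a different mix of users, while using only the last position multiplies the variance by $K$. We instead order the list at random and extrapolate to the last position with a signed kernel. The bias is negligible, and the variance grows by only a polylogarithmic factor.

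\section{Preliminaries}

Fix integers $2\le K<L$, a horizon $n$, and $p\in(0,1)$, all known to the learner. In round $t$, an adversary selects a \emph{user} $w_t\in[0,p]^L$, possibly at random and depending on earlier rounds. Without seeing $w_t$, the learner selects an ordered list $\mathbf B_t$ of distinct items. Given $w_t$, each item $e$ attracts the user independently with probability $w_t(e)$. The learner observes the first attractive item in $\mathbf B_t$, or that there is none. We also write $\mathbf B_t$ for the set of displayed items.

User $w$ clicks on a list $A$ with probability $f_w(A)=1-\prod_{e\in A}(1-w(e))$. The regret is
\[
R(n)=\max_{A\subset[L]:|A|=K}\ \E\left[\sum_{t=1}^n\big(f_{w_t}(A)-f_{w_t}(\mathbf B_t)\big)\right].
\]
The usual cascading bandit is the case $w_1=\dots=w_n$ and $|\mathbf B_t|=K$.

A policy has \emph{length} $K'$ if $|\mathbf B_t|\le K'$ always. It has \emph{mean length} $K'$ if the expectation of $|\mathbf B_t|$ given the past is always at most $K'$. The benchmark has $K$ items in both cases. We write $R^*(n,K')$ for the minimax regret over policies of length $K'$. Throughout, we set
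\[
r=1-p,\qquad \lambda=\log(1/r),\qquad \kappa=\lambda/p ,
\]
so that $1\le\kappa\le1/r$. The notation $\tilde O$ hides powers of $\log(nL)$.

\section{Results for the tabular case}

We begin with the lower bounds. The first concerns a learner with no additional slots.

\begin{thm}\label{thmSame}
For each integer $m\ge2$, there exists $c_m>0$ with the following property. Suppose $K\ge2m$, $1/(2K)\le p\le1/2$, and $n\le c_m(L/K)^m$. Then any policy of length $K$ has $R(n)\ge c_m\,pn$ for some i.i.d.\ users.
\end{thm}

\begin{rem}
Since $m$ is arbitrary, no policy of length $K$ has regret $\mathrm{poly}(L)\,n^{1-c}$ for a constant $c>0$, even when $p=1/(2K)$. This requires no complexity assumption.
\end{rem}

The next theorem formalizes the example in Section \ref{secWhy}.

\begin{thm}\label{thmThreshold}
Suppose $\Delta=(1-p/K)^{K'}-r$ is positive, as is the case whenever $K'<\kappa K-\lambda$. If $n\le\Delta p^2L^2/(2K^4)$, then any policy of mean length $K'$ has $R(n)\ge n\Delta/2$ for some i.i.d.\ users.
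\end{thm}

The last one limits what additional slots can achieve. For $j=0$, it is the rate of \citet{vial}.

\begin{thm}\label{thmNoise}
There exist absolute constants $c,C>0$ with the following property. Suppose $p\ge1/(2K)$, $n\ge L\ge CK$, and $0\le j\le K/2$. Then any policy of mean length $K+j$ has $R(n)\ge c\min\{\sqrt{nL},LK/j\}$ for some fixed sequence of users.
\end{thm}

We now describe \texttt{CascadeGrad} (Algorithm \ref{alg}). It keeps a score $G(e)$ for each item and converts the scores into a fractional list
\begin{equation}\label{eqZ}
z(e)=\frac{1}{1+\exp(\mu-\eta G(e))},\qquad\text{where $\mu\in\R$ is chosen so that }\sum_{e=1}^Lz(e)=K .
\end{equation}
From $z$ it forms weights $y\in(0,1)^L$. It then draws a set that contains each item $e$ with probability $x(e)$, using one of two samplers.
\begin{itemize}
\item The \emph{independent sampler} sets $x(e)=(1-r^{y(e)})/p$ and includes the items independently.
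\item The \emph{capped sampler} sets $x(e)=y(e)/(r+py(e))$ and uses pivotal sampling (see Appendix \ref{appTools}), which returns at most $\lceil\sum_ex(e)\rceil$ items.
\end{itemize}
Finally, let $\Lambda=9+\lceil\log(nL)\rceil$, $h=r/\Lambda$, and $V=\Lambda^3/r$. With $P_i$ the Legendre polynomial of degree $i$, define the kernel
\begin{equation}\label{eqKernel}
k(\tau)=\frac{\ind(\tau\ge1-h)}{h}\sum_{i=0}^{\Lambda-1}(2i+1)\,P_i\!\left(1-\frac{2(1-\tau)}h\right),\qquad\tau\in[0,1].
\end{equation}

\begin{algorithm}[t]
\caption{\texttt{CascadeGrad}}\label{alg}
\KwIn{$\alpha,\beta\in(0,1]$ and a sampler}
Set $\gamma=\beta K/L$, $\eta=\gamma/(3\kappa V)$, and $G(e)=0$ for each $e\in[L]$\;
\For{$t=1,\dots,n$}{
Compute $z_t$ by \eqref{eqZ} and let $y_t(e)=\alpha z_t(e)+\gamma(1-\alpha z_t(e))$\;
Apply the sampler to $y_t$ to obtain probabilities $x_t$ and a set $\mathbf B_t$\;
Draw i.i.d.\ uniform times $\tau_t(e)\in[0,1]$ and display $\mathbf B_t$ in order of increasing time\;
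Let $\hat g_t(e)=\ind(e\text{ is clicked})\,\kappa\,(1-px_t(e))\,k(\tau_t(e))/x_t(e)$ and update $G\leftarrow G+\hat g_t$\;
}
\end{algorithm}

Each round takes near-linear time in $L$, apart from solving the monotone scalar equation in \eqref{eqZ}. The following theorem is our main result.

\begin{thm}\label{thmUpper}
Let $\bar L=4L\Lambda^4/r^2$. For any adversary and any set $A$ of $K$ items, Algorithm \ref{alg} satisfies
\[
\E\left[\sum_{t=1}^nf_{w_t}(\mathbf B_t)\right]\ge\alpha\,\E\left[\sum_{t=1}^nf_{w_t}(A)\right]-\frac{\bar L}{\beta}.
\]
It has mean length $(\alpha+\beta)\kappa K$ with the independent sampler, and length $\lceil(\alpha+\beta)K/r\rceil$ with the capped sampler.
\end{thm}

To turn this into a regret bound, write the allowed mean length as $(1+\delta)\kappa K$, or the allowed integer length as $(1+\delta)K/r$, with $\delta\in(-1,1]$. Suitable parameters then give
\begin{equation}\label{eqRates}
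R(n)\le\max\{-\delta,0\}\,n+2\sqrt{n\bar L},\qquad\text{or}\qquad R(n)\le\bar L/\delta\quad\text{if }\delta>0 .
\end{equation}
For the first bound, take $\beta=\sqrt{\bar L/n}$ and $\alpha=1-\max\{-\delta,0\}-\beta$ (the bound is trivial if $\alpha\le0$). For the second, take $\alpha=1$ and $\beta=\delta$.

\begin{cor}\label{corMinimax}
In (i) and (ii), suppose $1/(2K)\le p\le1/2$ and $n\ge L\ge CK$.
\begin{enumerate}
\item[(i)] If $K\ge2m$ and $n\le c_m(L/K)^m$, then $R^*(n,K)=\tilde\Theta(\sqrt{nL}+pn)$, with constants depending on $m$.
\item[(ii)] For every integer $j$ with $4pK/(3r)\le j\le K/2$, we have $R^*(n,K+j)=\tilde\Theta(\min\{\sqrt{nL},LK/j\})$. This includes $j=1$ when $p=1/(2K)$.
\item[(iii)] For any fixed $K$ and $p\in(0,1)$, regret $\tilde O(\sqrt{nL})$ for all $n$ and $L$ is attainable with mean length $\kappa K$. It is not attainable with any fixed mean length below $\kappa K-\lambda$.
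\end{enumerate}
\end{cor}
\begin{proof}
The upper bounds follow from \eqref{eqRates}, with $\delta=-p$ in (i), $\delta=jr/K-p\ge jr/(4K)$ in (ii), and $\delta=0$ in (iii). The lower bounds in (i) and (ii) follow from Theorems \ref{thmSame} and \ref{thmNoise}. For (iii), Theorem \ref{thmThreshold} gives regret of order $L^2$ at a horizon where $\sqrt{nL}$ has order $L^{3/2}$.
\end{proof}

\begin{rem}
When $p=1/K$, both lengths in (iii) equal $K+1/2+O(1/K)$. In this regime, independence is worth half a slot.
\end{rem}

\begin{rem}
Let $b$ be the mean length with the independent sampler. By Bernstein's inequality and a union bound, all $n$ lists have at most $b+2\sqrt{b\log n}+2\log n$ items with probability at least $1-1/n$. Truncating at this length adds at most $1$ to the regret. Hence, for constant $p$ and $K\gg\log n$, a hard limit of $(1+o(1))\kappa K$ items also suffices.
\end{rem}

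\section{Results for the linear case}

Now suppose $w_t(e)=\ip{\phi(e)}{\theta_t}\in[0,p]$, where $\phi:[L]\to\R^d$ is known and the adversary selects $\theta_t\in\R^d$. This is a low-rank model of user preferences.

{\bf Proposed algorithm.} We spend one slot at the end of the list on estimating the entire gradient. Let
\[
\ell=1+\log(L/K),\qquad\eta=\sqrt{\frac{K\ell}{n\kappa^2d(1+pK)}},\qquad\alpha=1-\eta\kappa d .
\]
In round $t$, compute $z_t$ by \eqref{eqZ}, and apply the capped sampler to $y_t=\alpha z_t$ to obtain a set $\mathbf C_t$. By the theorem of \citet{kw}, there is a distribution $\pi_t$ on $[L]\setminus\mathbf C_t$ such that, with $\Sigma_t=\sum_e\pi_t(e)\phi(e)\phi(e)^\trans$,
\begin{equation}\label{eqDesign}
\phi(e)\in\mathrm{range}(\Sigma_t)\quad\text{and}\quad\phi(e)^\trans\Sigma_t^\dagger\phi(e)\le d\qquad\forall\ e\notin\mathbf C_t .
\end{equation}
Display $\mathbf C_t$ followed by an item $\mathbf J_t\sim\pi_t$ (if any item remains), and add to $G$ the vector
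\begin{equation}\label{eqLinEst}
\hat g_t(e)=\ind(e\notin\mathbf C_t,\ \mathbf J_t\text{ is clicked})\,\frac{\kappa\,\phi(e)^\trans\Sigma_t^\dagger\phi(\mathbf J_t)}{1-y_t(e)} .
\end{equation}

{\bf Regret bound.} If $\alpha\le0$, the following bound exceeds $n$ and any policy attains it.

\begin{thm}\label{thmLinear}
The policy above has length $\lceil K/r\rceil+1$. For any adversary, $R(n)\le2\kappa\sqrt{ndK(1+pK)\ell}$.
\end{thm}

\section{Overview of the analysis}

{\bf Theorem \ref{thmUpper} proof.} Lemma \ref{lemLinearize} bounds the loss in one round by $\ip{\alpha\ind_A-y_t}{g_t}$, where $g_t\ge0$ is a rescaled vector of last-position click probabilities. For the independent sampler, this is the convexity described in Section \ref{secWhy}. For the capped sampler, we linearize around the realized list and use negative association.

Lemma \ref{lemEstimate} shows that $\hat g_t$ is nearly unbiased, and that its second moment is at most about $g_t(e)/x_t(e)$, up to logarithms. The variance term in the regret is therefore about $\gamma\sum_e(1-z_t(e))g_t(e)$. The exploration in $y_t$ earns this much in the linear bound, so the two cancel. Only the initial potential remains, and it depends on $n$ through logarithms alone.

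{\bf Theorem \ref{thmLinear} proof.} Conditioning on no earlier click multiplies the attraction probabilities of all undisplayed items by the same number. They remain linear in the features, so one final slot gives an unbiased estimate for all of them.

{\bf Theorem \ref{thmSame} proof.} We group items into clusters and hide a parity constraint among $m$ clusters. This alone is not enough, since a learner could do better by spreading its list over many clusters. We add a second type of user who penalizes incomplete clusters. The penalty has order $p$, which allows the parity to be carried by an $\Omega(p)$ fraction of the users.

{\bf Theorem \ref{thmThreshold} and \ref{thmNoise} proofs.} The former couples the example of Section \ref{secWhy} with independent items. The latter is a change of measure, with the gap enlarged to offset the additional slots.

\section{Conclusion}

We determined the cost of dropping independence and stationarity from cascading bandits with attraction probabilities at most $p$. At polynomial horizons, the learner loses $\Theta(p)$ clicks per round, and $O(pK)$ additional slots remove this loss.

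Several questions remain. Under a hard limit on the length and for small $p$, our upper and lower bounds on the number of additional slots differ by a factor of about two. Theorem \ref{thmThreshold} reaches only horizons quadratic in $L$, so it does not exclude larger polynomial regret bounds at lengths between $K$ and $\kappa K$. The upper bounds deteriorate as $p\to1$. Finally, we do not know the optimal dependence on $K$ in the linear case.

\appendix

\section{Details on related work}

{\bf Stochastic click models.} \citet{toprank} and \citet{li} allow general examination behavior, but their benchmark still sorts the items by a single attractiveness score. For identical users with linear features, \citet{liu} improved the bound of \citet{vial} to $\tilde O(d\sqrt n)$.

{\bf Correlated clicks.} \citet{streeter} extended the approach of \citet{radlinski} to submodular rewards. Their guarantee improves with longer lists, but reaching a $1-\epsilon$ fraction takes about $K\log(1/\epsilon)$ items. \citet{simchowitz} and \citet{han} proved exponential lower bounds for correlated items by hiding an interaction among $K$ of them. The parity in Theorem \ref{thmSame} follows this idea. What we add is the cluster construction, which keeps the gap at order $p$.

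{\bf Techniques.} Offline, \citet{barman} showed that small success probabilities improve the approximation ratio for coverage to $(1-\exp(-p))/p$. Our independent sampler is a variant of the Poisson rounding of \citet{dughmi}, and \citet{pasteris} used a related concave relaxation with bandit feedback. \citet{bhaskara} obtained horizon-independent regret from additional probes in other online problems. Legendre kernels are standard in nonparametric estimation \citep{tsybakov}. The estimator \eqref{eqLinEst} adapts the one used for adversarial linear bandits \citep{bubeck}.

\section{General regret decomposition}\label{appTools}

{\bf Liked sets.} Given $w_t$, let $\mathbf S_t$ contain each item $e$ independently with probability $w_t(e)/p$. Let the items of $\mathbf S_t$ attract independently with probability $p$, and let no other item attract. This reproduces the law of the attractions, and $f_{w_t}(A)=\E[1-r^{|A\cap\mathbf S_t|}\mid w_t]$.

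{\bf Samplers.} We use the following fact \citep{dubhashi,branden}. Let $x$ be a vector with entries in $[0,1]$ and an integer sum. Pivotal sampling draws, in linear time, a set of exactly that size with inclusion probabilities $x$. Its inclusion indicators are negatively associated, meaning that increasing functions of disjoint sets of indicators have nonpositive covariance. If the sum is not an integer, we round it up with one dummy item, which is then discarded.

Both samplers satisfy $y(e)\le x(e)<1$. Moreover, $x(e)\le\kappa y(e)$ for the independent sampler, and $x(e)\le y(e)/r$ for the capped one.

\begin{lem}\label{lemLinearize}
Fix $y\in(0,1)^L$ and $S\subset[L]$, and draw $\mathbf B$ with either sampler. Define
\begin{gather*}
m^+(e)=\E\big[r^{|(\mathbf B\cap S)\setminus\{e\}|}\mid e\in\mathbf B\big],\qquad m^-(e)=\E\big[r^{|\mathbf B\cap S|}\mid e\notin\mathbf B\big],\\
g^\pm(e)=\lambda\,(1-px(e))\,\ind(e\in S)\,m^\pm(e).
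\end{gather*}
Then for either sign, any $A\subset[L]$, and any $\alpha\in[0,1]$,
\[
\alpha\big(1-r^{|A\cap S|}\big)-\E\big[1-r^{|\mathbf B\cap S|}\big]\le\ip{\alpha\ind_A-y}{g^\pm}.
\]
\end{lem}
\begin{proof}
Both sides are affine in $\alpha$, and the case $\alpha=0$ coincides with the case $\alpha=1$, $A=\emptyset$. We may thus take $\alpha=1$. By convexity,
\begin{equation}\label{eqTangent}
r^u-r^a\le\lambda r^u(a-u)\qquad\forall\ a,u\in\R .
\end{equation}

For the independent sampler, $1-px(e)=r^{y(e)}$. With $u=\sum_{e\in S}y(e)$, independence gives $\E[r^{|\mathbf B\cap S|}]=r^u$ and $g^\pm=\lambda r^u\ind_S$. The claim is then \eqref{eqTangent} with $a=|A\cap S|$.

For the capped sampler, apply \eqref{eqTangent} with $u=|\mathbf B\cap S|$ and take expectations:
\begin{align*}
\E\big[r^{|\mathbf B\cap S|}\big]-r^{|A\cap S|}&\le\lambda\sum_{e\in S}\E\big[r^{|\mathbf B\cap S|}(\ind(e\in A)-\ind(e\in\mathbf B))\big]\\
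&=\lambda\sum_{e\in S\cap A}(1-x(e))\,m^-(e)-\lambda\sum_{e\in S\setminus A}r\,x(e)\,m^+(e).
\end{align*}
The quantity $r^{|(\mathbf B\cap S)\setminus\{e\}|}$ decreases in the indicators of the items other than $e$, so negative association gives $m^-(e)\le m^+(e)$. The right side therefore does not decrease if we use $m^+$ in both sums, or $m^-$ in both sums. Finally, $1-px(e)=r/(r+py(e))$, which implies
\begin{equation}\label{eqIdentities}
1-x(e)=(1-y(e))(1-px(e)),\qquad r\,x(e)=y(e)(1-px(e)).
\end{equation}
Substituting these identities proves the claim.
\end{proof}

The next lemma is the usual bound for following the regularized leader with the binary entropy. We include its proof because the factor $1-z_t(e)$ is essential.

\begin{lem}\label{lemFtrl}
Let $z_t$ be given by \eqref{eqZ} with $G=\sum_{s<t}\hat g_s$, and suppose $\eta|\hat g_t(e)|\le1$ for all $t$ and $e$. Let $\ell=1+\log(L/K)$. Then for any set $A$ of $K$ items,
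\[
\sum_{t=1}^n\ip{\ind_A-z_t}{\hat g_t}\le\frac{K\ell}\eta+\eta\sum_{t=1}^n\sum_{e=1}^Lz_t(e)(1-z_t(e))\,\hat g_t(e)^2 .
\]
\end{lem}
\begin{proof}
Let $\Psi(G)=\min_\mu\{K\mu+\sum_e\log(1+\exp(\eta G(e)-\mu))\}$. The minimizer is the $\mu$ in \eqref{eqZ}. Taking $\mu=\log(L/K)$ shows $\Psi(0)\le K\ell$, and keeping only the terms with $e\in A$ shows $\Psi(G)\ge\eta\ip{\ind_A}G$. Reusing the minimizer of round $t$, we see that $\Psi$ increases in that round by at most
\[
\sum_e\log\big(1-z_t(e)+z_t(e)\exp(\eta\hat g_t(e))\big)\le\sum_e\big(\eta z_t(e)\hat g_t(e)+\eta^2z_t(e)(1-z_t(e))\hat g_t(e)^2\big).
\]
Here we applied $\exp(u)\le1+u+u^2$, valid for $|u|\le1$, to a centered Bernoulli variable multiplied by $\eta\hat g_t(e)$. Summing over $t$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thmUpper}}

Since $\sum_ey_t(e)\le\alpha K+\gamma L=(\alpha+\beta)K$, the claims about length follow from Appendix \ref{appTools}. Let $\E_t$ denote expectation given the past, $w_t$, and $\mathbf S_t$. Let $g_t$ be the vector $g^+$ of Lemma \ref{lemLinearize} for $y_t$ and $\mathbf S_t$, and set $\xi=\lambda\exp(-\Lambda)$.

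\begin{lem}\label{lemEstimate}
For all $t$ and $e$,
\[
\eta|\hat g_t(e)|\le1,\qquad|\E_t[\hat g_t(e)]-g_t(e)|\le\xi,\qquad x_t(e)\,\E_t[\hat g_t(e)^2]\le3\kappa V(g_t(e)+\xi).
\]
\end{lem}
\begin{proof}
The Legendre polynomials are orthogonal on $[-1,1]$, where $\int P_i^2=2/(2i+1)$ and $|P_i|\le P_i(1)=1$. Hence the kernel \eqref{eqKernel} satisfies $\int_0^1k(\tau)q(\tau)\,d\tau=q(1)$ for every polynomial $q$ of degree below $\Lambda$. It also satisfies
\[
|k|\le k(1)=\Lambda^2/h=V,\qquad\int_0^1k^2=k(1)=V,\qquad\int_0^1|k|\le\sqrt{hV}=\Lambda .
\]
Since $x_t(e)\ge y_t(e)\ge\gamma$, we obtain $\eta|\hat g_t(e)|\le\eta\kappa V/\gamma=1/3$.

If $e\notin\mathbf S_t$, then $\hat g_t(e)=g_t(e)=0$, so assume $e\in\mathbf S_t$. Condition on a set $\mathbf B_t$ containing $e$ and on $\tau_t(e)=\tau$, and let $M=|(\mathbf B_t\cap\mathbf S_t)\setminus\{e\}|$. Each of these $M$ items independently precedes $e$ and attracts the user with probability $p\tau$. Thus $e$ is clicked with probability $p\,u(\tau)$, where $u(\tau)=(1-p\tau)^M$. It follows that
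\begin{align}
\E_t[\hat g_t(e)]&=\lambda(1-px_t(e))\,\E_t\left[\int_0^1ku\ \Big|\ e\in\mathbf B_t\right],\label{eqMean}\\
x_t(e)\,\E_t[\hat g_t(e)^2]&\le\kappa\lambda(1-px_t(e))\,\E_t\left[\int_0^1k^2u\ \Big|\ e\in\mathbf B_t\right].\label{eqSecond}
\end{align}
By definition, $g_t(e)=\lambda(1-px_t(e))\,\E_t[u(1)\mid e\in\mathbf B_t]$.

For the bias, note that $\tau^\Lambda|u^{(\Lambda)}(\tau)|/\Lambda!$ is the probability that a $\mathrm{Binomial}(M,p\tau)$ variable equals $\Lambda$, so it is at most $1$. On $[1-h,1]$, the Taylor polynomial of $u$ at $1$ of degree $\Lambda-1$ therefore has error at most $(h/(1-h))^\Lambda\le8^{-\Lambda}$. The kernel reproduces this polynomial, so
\[
\left|\int_0^1ku-u(1)\right|\le\Lambda\,8^{-\Lambda}\le\exp(-\Lambda).
\]
Together with \eqref{eqMean}, this proves the second claim.

For the second moment, $p\le\lambda$ gives $r+ph=r(1+p/\Lambda)\le r^{1-1/\Lambda}$. Hence, for $\tau\ge1-h$,
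\[
u(\tau)\le u(1)^{1-1/\Lambda}\le3\,(u(1)+\exp(-\Lambda)).
\]
The last step follows by separating the cases $u(1)\ge\exp(-\Lambda)$ and $u(1)<\exp(-\Lambda)$. Substituting into \eqref{eqSecond} proves the third claim.
\end{proof}

We now apply Lemma \ref{lemFtrl}, multiply by $\alpha\le1$, and take expectations. Because $\alpha z_t(e)\le x_t(e)$ and $3\kappa V\eta=\gamma$, Lemma \ref{lemEstimate} gives
\[
\alpha\eta\,z_t(e)(1-z_t(e))\,\E_t[\hat g_t(e)^2]\le\gamma(1-z_t(e))\,g_t(e)+\xi .
\]
Replacing $\E_t[\hat g_t]$ by $g_t$ on the left side of Lemma \ref{lemFtrl} costs at most $L\xi$ per round. Therefore,
\[
\E\left[\sum_{t=1}^n\ip{\alpha\ind_A-\alpha z_t-\gamma(\ind-z_t)}{g_t}\right]\le\frac{K\ell}\eta+2nL\xi .
\]
Since $g_t\ge0$ and $y_t\ge\alpha z_t+\gamma(\ind-z_t)$, the same bound holds for $\E[\sum_t\ip{\alpha\ind_A-y_t}{g_t}]$. Lemma \ref{lemLinearize} then yields
\[
\E\left[\sum_{t=1}^n\big(\alpha f_{w_t}(A)-f_{w_t}(\mathbf B_t)\big)\right]\le\frac{3\kappa VL\ell}{\beta}+2\lambda\le\frac{4L\Lambda^4}{\beta r^2},
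\]
where we used $\lambda\le\kappa\le1/r$ and $\ell\le\Lambda$. \qed

\section{Proof of Theorem \ref{thmLinear}}

The length bound holds because $\sum_ex_t(e)\le K/r$. Let $\E_t$ now denote expectation given the past and $w_t$. By \eqref{eqDesign} and Cauchy--Schwarz, $\eta|\hat g_t(e)|\le\eta\kappa d/(1-\alpha)=1$.

Given $\mathbf C_t$ and $\mathbf J_t$, the last item is clicked with probability $(1-f_{w_t}(\mathbf C_t))\ip{\phi(\mathbf J_t)}{\theta_t}\le p$. For $e\notin\mathbf C_t$, we have $\phi(e)^\trans\Sigma_t^\dagger\Sigma_t\theta_t=w_t(e)$ by \eqref{eqDesign}. Averaging over $\mathbf J_t$ and using \eqref{eqIdentities}, we obtain
\[
\E_t[\hat g_t(e)]=\kappa(1-px_t(e))\,w_t(e)\,\E_t[1-f_{w_t}(\mathbf C_t)\mid e\notin\mathbf C_t].
\]
This is the average over $\mathbf S_t$ of $g^-(e)$ from Lemma \ref{lemLinearize}, because the items enter $\mathbf S_t$ independently and $\lambda\,\P(e\in\mathbf S_t\mid w_t)=\kappa w_t(e)$. Similarly, \eqref{eqDesign} and $y_t(e)\le\min\{x_t(e),z_t(e)\}$ give
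\[
\E_t[\hat g_t(e)^2]\le\frac{\kappa^2pd\,(1-x_t(e))}{(1-y_t(e))^2}\le\frac{\kappa^2pd}{1-z_t(e)} .
\]
Lemmas \ref{lemLinearize} and \ref{lemFtrl} now imply
\[
\E\left[\sum_{t=1}^n\big(\alpha f_{w_t}(A)-f_{w_t}(\mathbf C_t)\big)\right]\le\frac{K\ell}\eta+\eta n\kappa^2pdK .
\]
Appending $\mathbf J_t$ cannot lower the click probability. Adding $(1-\alpha)n\le\eta n\kappa^2d$ gives $R(n)\le K\ell/\eta+\eta n\kappa^2d(1+pK)$, and the choice of $\eta$ completes the proof. \qed

\section{Proof of Theorem \ref{thmSame}}

{\bf The users.} Let $M=\lfloor K/m\rfloor\ge2$, $k_0=K-mM<m$, and $N=\lfloor L/K\rfloor$. Set aside $k_0$ \emph{fixed} items, which attract every user with probability $p$. Form $m$ groups, each with $N$ disjoint clusters of $M$ items. This uses $k_0+mMN\le L$ items, and the remaining items attract nobody. Define
\[
a=\min\{\lfloor M/2\rfloor,\lfloor1/p\rfloor\},\qquad\nu=-M\log\Big(1-\frac1{2K}\Big),\qquad\rho=\frac{p\exp(-2m)}{24m}.
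\]
Since $K/(2m)\le M\le K/2$ and $1/(2K)\le p\le1/2$, we have $\lambda a\le2$, $pa\ge1/(12m)$, and $1/(4m)\le\nu\le1$.

With probability $1-\rho$, a user is \emph{common}. Independently in each cluster, a uniformly random set of $a$ items has attraction probability $p$, and the other items have $0$. With probability $\rho$, the user is \emph{rare}. Each cluster $c$ then receives a bit $\sigma_c$, and its items have attraction probability $\sigma_c/(2K)$.

In the \emph{null} instance, the bits are independent and fair. In the \emph{planted} instance, one secret cluster is drawn uniformly from each group before the first round. The bits of every rare user are then conditioned to have an odd sum over the secret clusters.

{\bf Complete clusters are optimal under the null.} Let $v$ be the null click probability of a list made of the fixed items and $m$ complete clusters. We claim that no list of at most $K$ items does better. Adding items, or exchanging an item for a fixed one, cannot lower the click probability. It thus suffices to consider lists with all fixed items and $mM$ cluster items.

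Let $\theta_c$ be the fraction of cluster $c$ in such a list, so that $\sum_c\theta_c=m$, and let $\Theta=\sum_c\theta_c(1-\theta_c)$. We bound the probability of no click, omitting the factor $r^{k_0}$ due to the fixed items.

For a common user, the number $H_c$ of displayed items in $c$ with attraction probability $p$ is hypergeometric. Its mean is $a\theta_c$, and its variance is
\[
a\theta_c(1-\theta_c)\frac{M-a}{M-1}\ge\frac{a\theta_c(1-\theta_c)}2 .
\]
For $u\le2$, we have $\exp(-u)\ge(1-u/2)^2$. Taking $u=\lambda(H_c-a\theta_c)$ shows $\E[r^{H_c}]\ge r^{a\theta_c}(1+\lambda^2a\theta_c(1-\theta_c)/8)$. Multiplying over the clusters, the probability of no click is at least
\[
r^{ma}\Big(1+\frac{\lambda^2a\,\Theta}8\Big)\ge r^{ma}+\frac{p\exp(-2m)}{96m}\,\Theta=r^{ma}+\frac{\rho\,\Theta}4 .
\]

For a rare user, the probability of no click is $\exp(\sum_c\varphi(\theta_c))$, where $\varphi(\theta)=\log((1+\exp(-\nu\theta))/2)$. Since $\varphi(0)=0$ and $\varphi''\le1/4$, we have $\varphi(\theta)\ge\theta\varphi(1)-\theta(1-\theta)/8$. This probability is therefore at least $\exp(m\varphi(1))-\Theta/8$.

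Both bounds are equalities when $\Theta=0$. In their weighted sum, $\Theta$ has coefficient $(1-\rho)\rho/4-\rho/8\ge0$, which proves the claim.

{\bf The planted list.} The planted bits have density $1-\prod_{c\text{ secret}}(-1)^{\sigma_c}$ relative to the null bits. Hence the list made of the fixed items and the secret clusters has click probability $v+\rho\Delta$, where
\[
\Delta=r^{k_0}\Big(\frac{1-\exp(-\nu)}2\Big)^m\ge(32m)^{-m}.
\]

{\bf The learner cannot find it.} For a rare user, give each cluster item an independent coin with success probability $1/(2K)$. The item attracts exactly when its coin succeeds and its cluster's bit is $1$. Unless every secret cluster has a displayed item whose coin succeeds, the feedback depends on at most $m-1$ secret bits, and so has the same law in both instances. The two feedback laws for a list $B$ are therefore within total variation distance $\rho\,U(B)$, where
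\[
U(B)=\prod_{c\text{ secret}}\frac{|B\cap c|}{2K}\le1 .
\]
In particular, the planted click probability of $B$ is at most $v+\rho\,U(B)$. For fixed $B$ with $|B|\le K$, the average of $U(B)$ over the secret clusters is at most $(2N)^{-m}\le(K/L)^m$.

Couple the planted run, round by round, with a null run that is independent of the secret clusters. The runs separate before round $t$ with probability at most $(t-1)(K/L)^m$. Thus $\E[U(\mathbf B_t)]\le t(K/L)^m$ in the planted run. Averaged over the secret clusters, the regret is at least $n\rho(\Delta-n(K/L)^m)$. This is at least $n\rho\Delta/2$ when $n\le(32m)^{-m}(L/K)^m/2$. Some choice of secret clusters attains the average, so the theorem holds with $c_m=\exp(-2m)(32m)^{-m}/(48m)$. \qed

\section{Proof of Theorem \ref{thmThreshold}}

If $K'<\kappa K-\lambda=\lambda(K-p)/p$, then $(1-p/K)^{K'}\ge\exp(-K'p/(K-p))>r$, so $\Delta>0$.

Draw a set $A^*$ of $K$ items uniformly before the first round. In the planted instance, each user likes one uniformly random item of $A^*$, and likes each item outside $A^*$ independently with probability $1/K$. Liked items have attraction probability $p$, and the others have $0$. The list $A^*$ goes unclicked with probability $r$. In the null instance, every item attracts independently with probability $p/K$. By Jensen's inequality, the expected number of rounds without a click under the null is at least $n(1-p/K)^{K'}$.

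Reveal the attractions as the items are examined. Each has conditional probability $p/K$ in both instances, until a second item of $A^*$ is examined within one round. We can couple the runs to agree until then, with the null run independent of $A^*$.

Under the null, the number $X$ of items examined in a round is dominated by a geometric variable with parameter $p/K$, so $\E\binom X2\le(K/p)^2$. A given pair of items lies in $A^*$ with probability at most $(K/L)^2$. The runs therefore separate with probability at most $nK^4/(pL)^2\le\Delta/2$. Averaged over $A^*$, the planted regret is at least $n\Delta-n\Delta/2$, and some $A^*$ attains this average. \qed

\section{Proof of Theorem \ref{thmNoise}}

Fix $c_0>0$ with $\exp(8)\sqrt{3c_0}\le1/120$, let $C=480/c_0$, and define
\[
\epsilon=\max\Big\{\frac{3j}{2K},\sqrt{\frac{c_0L}n}\Big\}\le\frac34,\qquad n_0=\Big\lfloor\frac{c_0L}{\epsilon^2}\Big\rfloor\le n,\qquad t_0=\Big\lceil\frac K{\epsilon^2}\Big\rceil .
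\]
Then $n_0\ge c_0L/(2\epsilon^2)$ and $t_0\le2K/\epsilon^2\le n_0/120$.

Let $\mathcal G$ contain each item independently with probability $10K/L\le1/2$. In the first $n_0$ rounds, items in $\mathcal G$ have attraction probability $w^+=1-\exp(-1/(2K))\le p$, and the others have $w^-=1-\exp(-(1-\epsilon)/(2K))$. In later rounds, $w_t=0$.

Let $T_e$ count the displays of $e$ in the first $n_0$ rounds. Let $\P_e^+$ and $\P_e^-$ denote probability given $e\in\mathcal G$ and $e\notin\mathcal G$, respectively. The event $\{T_e>t_0\}$ depends on the status of $e$ only through its attraction indicators at its first $t_0$ displays. For each indicator, the $\chi^2$-divergence is
\[
\frac{(w^+-w^-)^2}{w^-(1-w^-)}\le\frac{8\epsilon^2}K .
\]
The likelihood ratio of the $t_0$ indicators thus has second moment at most $\exp(16)$. By Cauchy--Schwarz, $\P_e^+(T_e>t_0)\le\exp(8)\sqrt{\P_e^-(T_e>t_0)}$. By Markov's inequality,
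\[
\sum_e\P_e^-(T_e>t_0)\le2\sum_e\P(T_e>t_0)\le\frac{2n_0(K+j)}{t_0}\le3c_0L .
\]
Concavity of the square root now gives $\sum_e\P_e^+(T_e>t_0)\le L/120$. Consequently,
\[
\E\left[\sum_{t\le n_0}|\mathbf B_t\cap\mathcal G|\right]\le\frac{10K}L\sum_e\big(t_0+n_0\,\P_e^+(T_e>t_0)\big)\le\frac{n_0K}6 .
\]

A list $B$ goes unclicked with probability $\exp(-((1-\epsilon)|B|+\epsilon|B\cap\mathcal G|)/(2K))$. Since $j\le2\epsilon K/3$, we have $(1-\epsilon)(K+j)+\epsilon K/6\le K(1-\epsilon/6)$. By Jensen's inequality, the learner's average probability of no click in the first $n_0$ rounds is at least $\exp(-1/2)(1+\epsilon/12)$.

For the best list, this probability averages at most $\exp(-1/2)+(\epsilon/2)\P(|\mathcal G|<K)$. A Chernoff bound gives $\P(|\mathcal G|<K)\le\exp(-8)$. The regret averaged over $\mathcal G$ is therefore at least $n_0\epsilon/20\ge c_0L/(40\epsilon)$. Some $\mathcal G$ attains this average, and the theorem follows from the definition of $\epsilon$. \qed

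\end{document}
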